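# One Integral for the Frank-Wolfe Rate, the Duality Gap, and Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson's theory of coresets rests on a primal/dual theorem for the Frank-Wolfe algorithm on the simplex: after $k$ steps the error is $O(1/k)$, and some iterate has had duality gap $O(1/k)$. The standard proof establishes the first bound, then feeds it into a second argument about the later part of the run. Here both bounds are read from one inequality, obtained by comparing the number of steps with an integral. There is no induction and no division of the run, and nothing is lost in the constants. The general coreset bounds follow with little more work. For quadratic functions, an exchange of two coordinates gives a coreset bound that is exactly tight.

## 1 Introduction

Let $f$ be concave and continuously differentiable, and let $S\subset\mathbb R^n$ be the simplex whose vertices are the unit vectors $e(1),\dots,e(n)$. The problem is to approximate

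$$\max_{x\in S} f(x) \tag{1}$$

at a point with few nonzero entries. Write $x_*$ for a maximizer. Call $i'$ a *greedy index* at $x$ if it maximizes $\nabla f(x)_i$. Figure 1 gives the method of Frank and Wolfe [FW56] in the form studied by Clarkson [Cla08].

> **Algorithm 1.1.** Start at a vertex $x_{(0)}$ of greatest $f$ value. Given $x_{(k)}$, take a greedy index $i'$ there, and let $x_{(k+1)}$ maximize $f$ on the segment $[x_{(k)},e(i')]$.

*Figure 1. The Frank-Wolfe algorithm with line search*

This paper gives:

- a simpler proof of the main theorem of [Cla08], the primal/dual bound stated there as Theorems 2.2 and 2.3 (§2), and of its coreset form, Theorem 4.3 there (§4);
- a shortened version of Clarkson's argument for coresets by "away" steps, Theorem 5.2 there (§5);
- a different argument for quadratic functions, which halves the non-asymptotic gap bound of that last theorem (§6).

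No cited result is used in any proof.

### 1.1 Sparse approximation

Let $h(x)$ be the error at $x$ and $g(x)$ the duality gap, each divided by $4C_f$, where $C_f$ is the curvature constant of §2.2. Clarkson's theorem says that $x_{(k)}$ lies on a $k$-face, that $h(x_{(k)})\le 1/(k+3)$ for $k\geq1$, and that $g(x_{(j)})\le\epsilon$ for some $j\le 2\lceil1/\epsilon\rceil$. The primal rate goes back to [FW56]. Clarkson attributes the underlying estimate for one step to Ahipasaoglu, Sun and Todd [AST06], following Khachiyan [Kha96].

His proof has two stages. An induction gives the primal rate. That rate is then applied halfway through the run, to show that large gaps throughout the second half would make the error negative. The same two stages appear in Jaggi [Jag11, Jag13], Bach [Bac15], Freund and Grigas [FG16], the monograph [BCC+22], and, under other hypotheses, Zhao [Zha26]. One-stage proofs are known for the difference between the best dual value so far and the current primal value [FG16, Theorem 2.1]. That quantity compares two different points, whereas a coreset needs a small gap at a single point.

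Here the two stages are replaced by the inequality

$$h(x_{(k)})\le 2\gamma-(k+4)\gamma^2,\qquad\text{where }\gamma:=\min_{0\le j<k}g(x_{(j)}). \tag{2}$$

Its right side is at most $1/(k+4)$ for every $\gamma$, which is the primal bound. Its left side is nonnegative, which forces $\gamma\le2/(k+4)$, the gap bound.

The primal bound by itself already has proofs of a few lines. The saving is that the full theorem now takes about the same effort as that half of it.

### 1.2 Coresets

A coreset is a small set of coordinates whose restricted optimum has small gap in the full problem. Bădoiu and Clarkson [BC08] found coresets of optimal size for the minimum enclosing ball (MEB) by adding one point and then removing one. Clarkson extended this to concave functions. Section 5 keeps that idea, but needs neither strong duality nor the convergence analysis.

The exchange in §6 is of the kind used by Beck and Eldar [BE13] to derive optimality conditions under a sparsity constraint. Here the exchange inequalities are summed over the support.

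### 1.3 Integral comparison

Counting steps by integrating the reciprocal of the progress per step is an old device. It underlies the bound of Karp, Upfal and Wigderson [KUW88] and variable drift analysis [Len17], and it is used for primal recurrences in [BLY14, Lemma 4.1].

The closest argument to the present one is [Zha26, Lemma 3.1]. It obtains a primal rate from one integral, then bounds the gaps using that rate and a second integral over the later half of the run. For unconstrained gradient methods, potentials that control the error and the gradient together appear in [TB19, DW21].

The step added here is to put the smallest gap of the run into the integrand. I have not seen this step, or (2), elsewhere.

### 1.4 Outline

Section 2 contains the whole proof of the main theorem. Section 3 localizes the curvature constant. Sections 4 and 5 treat coresets in general, and §6 treats quadratic functions and MEB.

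## 2 Primal and Primal/Dual Approximation

### 2.1 The Wolfe dual

The Wolfe dual value at $x\in S$ is $f(x)+G(x)$, where the *gap* is

$$G(x):=\max_{z\in S}\,(z-x)^T\nabla f(x)=(e(i')-x)^T\nabla f(x)$$

for any greedy index $i'$. Concavity gives $f(x_*)-f(x)\le(x_*-x)^T\nabla f(x)\le G(x)$.

### 2.2 The measure $C_f$

As in [Cla08], $C_f$ is the least nonnegative constant such that

$$f(x+\alpha(z-x))\ \ge\ f(x)+\alpha(z-x)^T\nabla f(x)-\alpha^2C_f \tag{3}$$

for all $x,z\in S$ and all real $\alpha$ with $x+\alpha(z-x)\in S$. Assume $0<C_f<\infty$, since otherwise the bounds are vacuous or the best vertex is optimal. Put

$$h(x):=\frac{f(x_*)-f(x)}{4C_f},\qquad g(x):=\frac{G(x)}{4C_f}.$$

Then $0\le h\le g$, and (3) with $z=e(i')$ reads

$$h(x+\alpha(e(i')-x))\le h(x)-\alpha g(x)+\alpha^2/4\qquad(0\le\alpha\le1). \tag{4}$$

### 2.3 Primal/dual bounds

Call a sequence $x_{(0)},x_{(1)},\dots$ in $S$ *greedy* if $x_{(0)}$ is at least as good as every vertex, and each $x_{(j+1)}$ is at least as good as every point of $[x_{(j)},e(i')]$, for some greedy index $i'$ at $x_{(j)}$. Algorithm 1.1 produces such a sequence. So does the variant that searches the segments to all the vertices ([Zha03]; Algorithm 1.2 of [Cla08]).

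**Theorem 2.1.** *Every greedy sequence satisfies (2) for all $k\ge1$.*

*Proof.* Write $h_j$ and $g_j$ for the values at $x_{(j)}$. The $h_j$ are nonincreasing, so no vertex is better than $x_{(j)}$, and (4) with $\alpha=1$ gives $g_j\le1/4$. Then (4) with $\alpha=2g_j$ gives $h_j-h_{j+1}\ge g_j^2$.

Since $h_k\le h_j\le g_j$ for $j<k$, we have $h_k\le\gamma\le1/4$. This settles the case $\gamma=0$. Otherwise, for each $j<k$ the interval $[h_{j+1},h_j]$ has length at least $g_j^2$, and $\max(t,\gamma)\le g_j$ for all $t$ in it. Each of these $k$ intervals therefore contributes at least $1$ to the following integral:

$$k\ \le\ \int_{h_k}^{1/4}\frac{dt}{\max(t,\gamma)^2}\ =\ \frac{\gamma-h_k}{\gamma^2}+\frac1\gamma-4 .$$

Multiplying by $\gamma^2$ gives (2). $\square$

**Theorem 2.2 (the main theorem).** *For every greedy sequence and $k\ge1$,*

$$f(x_*)-f(x_{(k)})\le\frac{4C_f}{k+4}\qquad\text{and}\qquad\min_{0\le j<k}G(x_{(j)})\le\frac{8C_f}{k+4}.$$

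*Proof.* By (2) and completing the square, $0\le h(x_{(k)})\le\gamma\,(2-(k+4)\gamma)\le1/(k+4)$. $\square$

Each step of Algorithm 1.1, or of its variant, adds at most one nonzero entry, so $x_{(k)}$ lies on a face of dimension at most $k$. Taking $k=2\lceil1/\epsilon\rceil$ gives some $j<k$ with $h(x_{(j)})\le g(x_{(j)})<\epsilon$. This proves Theorems 2.2 and 2.3 of [Cla08] in full.

## 3 Variations

Clarkson also gives asymptotic bounds in terms of the curvature near the optimum. For $S'\subseteq S$, let $C_f(S')$ be the least nonnegative constant for which (3) holds when $x$ is restricted to $S'$. Put

$$S_\delta:=\{x\in S: f(x)\ge f(x_*)-\delta\},\qquad C_f^*:=C_f(\{x_*\}).$$

Here $C_f^*>0$, since otherwise $f$ would be affine on $S$ and $C_f$ would vanish. His hypothesis for the asymptotic bounds is

$$C_f(S_\delta)=(1+o(1))\,C_f^*\quad\text{as }\delta\to0. \tag{5}$$

For $m\ge1$, the tail $x_{(m)},x_{(m+1)},\dots$ of a greedy sequence is greedy, and by Theorem 2.2 it lies in $S_\delta$ for $\delta=4C_f/(m+4)$. The proofs in §2 use (3) only when $x$ is an iterate. They therefore apply to the tail with $C_f(S_\delta)$ in place of $C_f$, giving

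$$\min_{m\le j<m+k}G(x_{(j)})\le \frac{8C_f(S_\delta)}{k+4}.$$

Take $m=\lceil\sqrt K\rceil$ and $k=2K-m$. Under (5) it follows that

$$\min_{j<2K}G(x_{(j)})\le(4+o(1))\,C_f^*/K\quad\text{as }K\to\infty. \tag{6}$$

## 4 Coresets

For each nonempty $N\subseteq\{1,\dots,n\}$, let $S_N$ be the face with vertices $e(i)$, $i\in N$, and fix a maximizer $x_N$ of $f$ on it. In this section and the next, $\epsilon>0$ and $K:=\lceil1/\epsilon\rceil$.

**Definition 4.1** [Cla08]. *The set $N$ is an $\epsilon$-coreset if $G(x_N)\le2\epsilon C_f^*$.*

> **Algorithm 4.2.** Let $N_0$ consist of the index of a best vertex. For $k=0,1,\dots$, return $N_k$ if $g(x_{N_k})<\epsilon$. Otherwise form $N_{k+1}$ by adding to $N_k$ a greedy index at $x_{N_k}$.

*Figure 2. Clarkson's coreset construction*

**Theorem 4.3.** *Algorithm 4.2 returns a $(2\epsilon C_f/C_f^*)$-coreset of size at most $2K$. After choosing $N_0$, it uses at most $2K$ gradient evaluations and at most $2K$ restricted maximizations. Under (5), if the stopping test is omitted, the set of smallest gap among $N_0,\dots,N_{2K-1}$ is a $(2+o(1))\epsilon$-coreset as $\epsilon\to0$.*

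*Proof.* Run the algorithm without its test. The face $S_{N_{k+1}}$ contains the segment $[x_{N_k},e(i')]$, so the sequence $x_{N_k}$ is greedy. By Theorem 2.2, some $k<2K$ has $G(x_{N_k})<4\epsilon C_f$, and $|N_k|\le k+1$. The last claim is (6). $\square$

**Remark.** Clarkson states the asymptotic claim for the set returned by the stopping test. That form holds too. A fixed $f$ has only finitely many values $G(x_N)$, so for small $\epsilon$ only a set of gap zero passes the test. The form above is more informative, since its error term is controlled by $C_f(S_\delta)$ without reference to $n$.

## 5 Coresets Via "Away" Steps

> **Algorithm 5.1.** Let $N$ consist of the index of a best vertex. While $G(x_N)>2\epsilon C_f$, replace $N$ by the set $N'$ formed as follows. Add a greedy index at $x_N$ to $N$, obtaining $N^+$. If $|N^+|\le K$, put $N':=N^+$. Otherwise put $N':=N^+\setminus\{j\}$, where $j\in N^+$ indexes a smallest entry of $x_{N^+}$ among those in $N^+$. On leaving the loop, return $N$.

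*Figure 3. Clarkson's construction with "away" steps*

**Theorem 5.2.** *Algorithm 5.1 returns an $(\epsilon C_f/C_f^*)$-coreset of size at most $K$. The same holds if it instead returns the first $N$ with $f(x_{N'})\le f(x_N)$. Under (5), either version returns a $(1+o(1))\epsilon$-coreset as $\epsilon\to0$.*

*Proof.* The size of $N$ never exceeds $K$. Put $x:=x_N$ and $y:=x_{N^+}$. We claim that

$$f(x_{N'})\ \ge\ f(y)-\frac{C_f}{K^2}\ \ge\ f(x)+\frac{G(x)}K-\frac{2C_f}{K^2}. \tag{7}$$

The second inequality follows from (3) with $z=e(i')$ and $\alpha=1/K$, because that step stays in $S_{N^+}$.

The first is trivial unless an index $j$ is removed. In that case $y_j\le1/(K+1)$, so $\beta:=y_j/(1-y_j)\le1/K$. The point $y-\beta(e(j)-y)$ lies in $S_{N'}$. Also $(e(j)-y)^T\nabla f(y)\le0$, since moving from $y$ toward $e(j)$ cannot increase $f$. Now (3) at $y$, with $z=e(j)$ and $\alpha=-\beta$, gives the inequality.

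By (7), $f(x_N)$ strictly increases whenever $G(x_N)>2C_f/K$. There are finitely many sets $N$, so both versions stop, with $G(x_N)\le2\epsilon C_f$.

When the second version stops, $x$ and $y$ lie in $S_\delta$ for $\delta=2\epsilon C_f$. Hence (7) holds with $C_f(S_\delta)$ in place of $C_f$, and $G(x)\le2\epsilon C_f(S_\delta)$. With (5), this is the asymptotic claim. For the first version, the remark in §4 applies. $\square$

## 6 Specific Cases

### 6.1 Quadratic functions

Let $f(x)=a+x^Tb-\|Ax\|^2$, where $A$ has columns $p_1,\dots,p_n$. Then

$$f(y)-f(x)=(y-x)^T\nabla f(x)-\|A(y-x)\|^2,$$

so $C_f=\max_{i,j}\|p_i-p_j\|^2$. In this case there is no need to pass through a larger face.

**Theorem 6.1.** *Let $x$ maximize $f$ among the points of $S$ with at most $K$ nonzero entries, and let $i'$ be a greedy index at $x$. Then*

$$K\,G(x)\ \le\ \sum_j x_j\|p_{i'}-p_j\|^2\ \le\ C_f .$$

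*Proof.* Let $N$ be the support of $x$, and assume $G(x)>0$. Then $|N|=K$, since otherwise a short step toward $e(i')$ would give a better admissible point. For $j\in N$, optimality on $S_N$ gives $(e(j)-x)^T\nabla f(x)\le0$, and so $(e(i')-e(j))^T\nabla f(x)\ge G(x)$.

The point $y:=x+x_j(e(i')-e(j))$ is in $S$ and has at most $K$ nonzero entries. Thus

$$0\ \ge\ f(y)-f(x)\ \ge\ x_jG(x)-x_j^2\|p_{i'}-p_j\|^2 .$$

Divide by $x_j$ and sum over $j\in N$. $\square$

Since $x$ can serve as $x_N$, the support $N$ is a coreset with gap at most $C_f/K$, half the bound given by (7). This cannot be improved. For $f(x)=-\|x\|^2$ and $n>K$, we have $C_f=2$, and every $N$ of size at most $K$ has $G(x_N)=2/|N|$.

### 6.2 Minimum enclosing balls

Take $a=0$, $b_j=\|p_j\|^2$ and $K\ge2$. With $x$ and $N$ as in Theorem 6.1, put $c:=Ax$ and

$$r^2:=f(x)=\sum_jx_j\|p_j-c\|^2.$$

Expanding gives $(e(j)-x)^T\nabla f(x)=\|p_j-c\|^2-r^2$ for every $j$. So the ball of radius $r$ about $c$ contains the points indexed by $N$. It is the smallest such ball, because $\sum_jx_j\|p_j-c'\|^2\ge r^2$ for every center $c'$.

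The same expansion shows that $R:=\|p_{i'}-c\|$ is the greatest distance from $c$ to an input point. Theorem 6.1 now reads $K(R^2-r^2)\le R^2+r^2$, whence

$$R\le r\sqrt{\frac{K+1}{K-1}}\le\frac r{1-1/K}.$$

For $0<\epsilon<1$ this recovers the coresets of size $\lceil1/\epsilon\rceil$ from [BC08], with no asymptotic error term.

## 7 Conclusions

The primal rate and the gap bound are two consequences of (2), and neither has to be proved before the other. The argument uses the decrease of $g_j^2$ that line search guarantees at each step. It does not cover step sizes fixed in advance, such as those discussed in [Cla08, §3], for which the error may increase. It would be interesting to find an equally short joint bound in that setting.

## References

[AST06] D. Ahipasaoglu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank-Wolfe algorithm for computing minimum volume ellipsoids. Technical Report 1452, Cornell University, 2006.

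[Bac15] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25(1):115–129, 2015.

[BC08] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 40(1):14–22, 2008.

[BCC+22] G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, and S. Pokutta. *Conditional Gradient Methods*. arXiv:2211.14103, 2022.

[BE13] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 23(3):1480–1509, 2013.

[BLY14] J. M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.*, 24(1):498–527, 2014.

[Cla08] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. Manuscript of July 22, 2008, whose numbering is used here. Journal version: *ACM Trans. Algorithms*, 6(4), 2010.

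[DW21] J. Diakonikolas and P. Wang. Potential function-based framework for making the gradients small in convex and min-max optimization. arXiv:2101.12101, 2021.

[FG16] R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. *Math. Program.*, 155:199–230, 2016. Numbering as in arXiv:1307.0873.

[FW56] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[Jag11] M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

[Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proc. ICML*, pages 427–435, 2013.

[Kha96] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 21(2):307–320, 1996.

[KUW88] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. System Sci.*, 36(2):225–253, 1988.

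[Len17] J. Lengler. Drift analysis. arXiv:1712.00964, 2017.

[TB19] A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. arXiv:1902.00947, 2019.

[Zha03] T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inform. Theory*, 49:682–691, 2003.

[Zha26] R. Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.
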